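# A Short Convergence Proof for a Distributed Observer with Aperiodic Sampled Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Wang, Pan and Guay for a distributed observer with aperiodic sampling. As in that theorem, the linear time-invariant system is jointly observable, the directed network is strongly connected, the agents share their sampling instants, and the gains and sampling intervals satisfy explicit conditions. An energy estimate handles the locally observable errors, and a one-step contraction handles the rest. The argument uses no hybrid model, matrix inequality solution or converse Lyapunov theorem, and it enlarges the network-dependent part of the sampling bound. One constant of the original statement is printed with a stray transpose. We work with the constant used in the original proof and example, and show that the printed version is false.

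*Index Terms:* Distributed observers, aperiodic sampling, joint observability, exponential stability.

## I. Introduction

In distributed state estimation, $N$ agents cooperate to reconstruct the state of a linear time-invariant (LTI) system
$$\dot x(t)=Ax(t),\tag{1}$$
where $x(t)\in\mathbb R^n$. Agent $i$ senses only the output
$$y_i(t)=C_ix(t),\quad i\in\mathcal V=\{1,\dots,N\},\tag{2}$$
where $C_i\in\mathbb R^{p_i\times n}$. It must learn the rest of the state from its neighbours.

Continuous-time observers for jointly observable systems were constructed in [2]–[4]. A discrete-time observer was given in [5], where averaging followed by projection onto the local unobservable subspaces was shown to contract a weighted norm. In [6], projected averaging was shown to dominate the growth of an Euler-discretized plant over random networks when the step is small.

In [1], Wang, Pan and Guay considered an observer whose measurements and messages are sampled aperiodically and held. Their main result, [1, Theorem 1], asserts exponential convergence under an explicit sampling bound. Its proof has three stages:

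- The observable errors are treated with a linear matrix inequality, a hybrid model and the results of [7], [8].
- The unforced unobservable errors are treated with a Lyapunov function, two contradiction arguments and a comparison lemma.
- The two parts are joined through discretization, a converse Lyapunov theorem, input-to-state stability and an intersample estimate.

We know of no other proof of that theorem.

Aperiodic sampling can also be analyzed by comparing signal energies. Small-gain arguments of this kind were developed in [9], [10], were related to Wirtinger's inequality in [11], and are surveyed in [12]. For sampled consensus on balanced digraphs, the size of a Laplacian step was bounded by the disagreement of the agents in [13].

This paper combines these ideas into a direct proof. Its contributions are as follows:

1. Under strong connectivity, joint observability and the gain conditions of [1], the theorem is derived from two short lemmas and one estimate. The decay constants are uniform over all admissible sampling sequences. Beyond calculus and linear algebra, only the Perron–Frobenius and Plancherel theorems are used.
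2. The network-dependent bound $\tau_0$ of [1] is replaced by the larger number $(\gamma-\gamma_{\max})/(\gamma^2d)$. Here $\gamma$ is the coupling gain, $\gamma_{\max}$ is its threshold, and $d$ is the largest in-degree.
3. A misprinted transpose in [1, Eq. (12)] is removed. A counterexample shows that the theorem fails if it is kept.

Section II states the problem and the assumptions. Section III contains the proof, Section IV revisits the example of [1], and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote stacking and block-diagonal arrangement, and $\mathbf 1$ is the all-ones vector. For a stable transfer matrix, $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(\mathrm j\omega)\|$. For a signal, $\|f\|_{[0,t]}^2=\int_0^t\|f(\sigma)\|^2d\sigma$.

## II. Problem Formulation and Assumptions

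### A. Agents' information

The sampling instants satisfy $0=t_0<t_1<\cdots$ and $t_k\to\infty$. The intervals $h_k=t_{k+1}-t_k$ need not be bounded away from zero. Agent $i$ keeps an estimate $\hat x_i(t)$ of $x(t)$. At time $t_k$ it obtains $y_i(t_k)$ and the estimates of its neighbours.

### B. Graph theory basics

The network is a digraph $\mathcal G$ on $\mathcal V$ with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian $\mathcal L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. The largest in-degree is $d=\max_il_{ii}$, so $d\le\|\mathcal L\|$.

### C. Problem formulation

Write $\tilde x_i=\hat x_i-x$ and $\tilde x=\operatorname{col}(\tilde x_1,\dots,\tilde x_N)$.

**Problem 1.** For the observer of [1], find explicit conditions on the coupling gain and on $\tau$ under which $\tilde x$ decays exponentially whenever all $h_k\in(0,\tau]$.

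### D. Assumptions and lemmas

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

**Assumption 2.** The pair $(A,\operatorname{col}(C_1,\dots,C_N))$ is observable.

**Remark 1.** Let $V_i=[V_{ui}\ \ V_{oi}]$ be an orthogonal matrix such that the columns of $V_{ui}$ span the unobservable subspace of $(A,C_i)$. Then
$$V_i^TAV_i=\begin{bmatrix}A_{ui}&A_{ri}\\0&A_{oi}\end{bmatrix},\qquad C_iV_i=\begin{bmatrix}0&C_{oi}\end{bmatrix},\tag{3}$$
with $(A_{oi},C_{oi})$ observable. Assumption 2 says that $\bigcap_i\operatorname{Im}V_{ui}=\{0\}$. Dropping the index $i$ denotes the block-diagonal matrix over all agents, as in $V_u=\operatorname{diag}(V_{u1},\dots,V_{uN})$. Empty blocks are ignored in maxima.

We suppose that some pair $(A,C_i)$ is unobservable, so that $N\ge2$ and $d>0$. Otherwise the coupling term of the observer vanishes, and Lemma 2 below is already the whole result.

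**Remark 2.** By Assumption 1 and the Perron–Frobenius theorem, there is a vector $\theta$ with positive entries and $\theta^T\mathcal L=0$. Let $\theta_m$ and $\theta_M$ be its smallest and largest entries, and put
$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N),\qquad\hat{\mathcal L}=\Theta\mathcal L+\mathcal L^T\Theta.$$
Let $\lambda_l$ and $\lambda_L$ be the smallest and largest eigenvalues of $V_u^T(\hat{\mathcal L}\otimes I_n)V_u$. Finally, set
$$H=V_u^T(\mathcal L\otimes I_n)V_u,\qquad a_u=\max_i\|A_{ui}\|,\qquad\|z\|_\theta^2=\sum_i\theta_i\|z_i\|^2,$$
where $z=\operatorname{col}(z_1,\dots,z_N)$ is partitioned like $A_u$. Note that $\|A_uz\|_\theta\le a_u\|z\|_\theta$.

The following lemma is all that we need from the network. It is a quantitative form of [5, Proposition 1], and its first assertion appears in [4]. A complete proof is given in Appendix A.

**Lemma 1.** Under Assumptions 1 and 2, $\lambda_l>0$. Moreover, for all $\eta\in[0,1/d]$ and all $z$,
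$$\|(I-\eta H)z\|_\theta\le\Big(1-\frac{\eta(1-\eta d)\lambda_l}{2\theta_M}\Big)\|z\|_\theta.\tag{4}$$

## III. Main Results

### A. The observer and the sampling bound

For $t\in[t_k,t_{k+1})$, the observer of [1] is
$$\begin{aligned}\dot{\hat x}_i(t)={}&A\hat x_i(t)+V_{oi}L_{oi}\big(C_i\hat x_i(t_k)-y_i(t_k)\big)\\&+\gamma V_{ui}V_{ui}^T\sum_ja_{ij}\big(\hat x_j(t_k)-\hat x_i(t_k)\big),\end{aligned}\tag{5}$$
where $L_{oi}$ makes $\bar A_i=A_{oi}+L_{oi}C_{oi}$ Hurwitz. The estimates are continuous in $t$.

The network determines the constants
$$\gamma_{\max}=\frac{2\theta_Ma_u}{\lambda_l},\qquad\tau_0^*=\frac{\gamma-\gamma_{\max}}{\gamma^2d},\tag{6}$$
and the local gains determine
$$\kappa=\max_i\|L_{oi}C_{oi}\|,\qquad\chi_{\max}=\max_i\big\|\bar A_i(sI-\bar A_i)^{-1}L_{oi}C_{oi}\big\|_\infty.\tag{7}$$
For $\chi,\kappa\ge0$, define
$$\tau_1(\chi,\kappa)=\int_0^\infty\frac{dq}{q^2+2\kappa q+\chi^2}.\tag{8}$$
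This function is continuous with values in $(0,\infty]$ and is nonincreasing in each argument. For $\chi,\kappa>0$, put $r=\sqrt{|\chi^2/\kappa^2-1|}$. Completing the square shows that $\tau_1$ equals
$$\frac{\arctan r}{\kappa r}\ \text{ if }\chi>\kappa,\qquad\frac1\kappa\ \text{ if }\chi=\kappa,\qquad\frac{\operatorname{arctanh}r}{\kappa r}\ \text{ if }\chi<\kappa.$$
It is therefore the function in [1, Eq. (11)].

**Algorithm 1** (the sampling bound $h_{\max}^*$).

1. Choose $\gamma>\gamma_{\max}$ and compute $\tau_0^*$ from (6).
2. Choose $\chi\ge\chi_{\max}$ and compute $\tau_1(\chi,\kappa)$ from (8).
3. Set $h_{\max}^*=\min\{\tau_0^*,\tau_1(\chi,\kappa)\}$.

**Remark 3.** The threshold $\gamma_{\max}$ is that of [1]. The sampling bound there is $h_{\max}=\min\{\tau_0,\tau_1(\chi,\kappa)\}$, where
$$\tau_0=\frac{\gamma\lambda_l/\theta_M-2a_u}{\gamma\lambda_L(a_u+\gamma\|\mathcal L\|)/\theta_m}=\frac{\lambda_l}{\lambda_L}\cdot\frac{\theta_m}{\theta_M}\cdot\frac{\gamma d}{a_u+\gamma\|\mathcal L\|}\cdot\tau_0^*.\tag{9}$$
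Each of the three factors in front of $\tau_0^*$ is at most one, so $h_{\max}\le h_{\max}^*$. The statement in [1] also lists $\gamma=\gamma_{\max}$. In that case the numerator of $\tau_0$ vanishes and no sampling interval is admitted.

**Remark 4.** In [1, Eq. (12)], the leading factor $\bar A_i$ of (7) is printed as $\bar A_i^T$. This is a misprint. The matrix inequality [1, Eq. (18)] used in the original proof is the bounded-real inequality for (7), and the value reported in the original example is that of (7), as Section IV shows. Appendix B proves that the theorem is false with the transpose.

### B. Convergence analysis

Let $\tilde x_u=V_u^T\tilde x$, $\tilde x_o=V_o^T\tilde x$, $E=L_oC_o$ and $\bar A=A_o+E$. By (3) and (5), on $[t_k,t_{k+1})$,
$$\dot{\tilde x}_u(t)=A_u\tilde x_u(t)-\gamma H\tilde x_u(t_k)+f(t),\tag{10a}$$
$$\dot{\tilde x}_o(t)=\bar A\tilde x_o(t)+E\big(\tilde x_o(t_k)-\tilde x_o(t)\big),\tag{10b}$$
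where
$$f(t)=A_r\tilde x_o(t)-\gamma V_u^T(\mathcal L\otimes I_n)V_o\tilde x_o(t_k).$$
Since the matrices are block diagonal, $\|E\|=\kappa$ and $\|\bar A(sI-\bar A)^{-1}E\|_\infty=\chi_{\max}$.

We treat (10b) by an energy comparison in the spirit of [9]–[11]. The weight $p$ below is a rescaling of the Riccati function of [7], which is also used in [1].

**Lemma 2.** Let $\bar A$ be Hurwitz and $0<\tau<\tau_1(\chi_{\max},\kappa)$. For every sufficiently small $\alpha>0$ there is a constant $c$ such that, for all sampling sequences with $h_k\in(0,\tau]$, the solutions of (10b) satisfy
$$\|\tilde x_o(t)\|\le ce^{-\alpha t}\|\tilde x_o(0)\|,\qquad t\ge0.$$

*Proof:* For small $\alpha>0$, the matrix $\bar A_\alpha=\bar A+\alpha I$ is Hurwitz. Put
$$\kappa_\alpha=\kappa+\alpha,\qquad\chi_\alpha=\|\bar A(sI-\bar A_\alpha)^{-1}E\|_\infty+\alpha.$$
The resolvent of $\bar A$ is bounded on the imaginary axis, so $\chi_\alpha\to\chi_{\max}$ as $\alpha\to0$. Hence $\tau<\tau_1(\chi_\alpha,\kappa_\alpha)$ for all small $\alpha$. Fix such an $\alpha$.

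On $[t_k,t_{k+1})$, the signals $\zeta(t)=e^{\alpha t}\tilde x_o(t)$ and $\varepsilon(t)=e^{\alpha t}(\tilde x_o(t_k)-\tilde x_o(t))$ satisfy
$$\dot\zeta=\bar A_\alpha\zeta+E\varepsilon,\qquad\dot\varepsilon=(\alpha I-E)\varepsilon-\bar A\zeta,\qquad\varepsilon(t_k)=0.\tag{11}$$
Because $\tau<\tau_1(\chi_\alpha,\kappa_\alpha)$, the relation
$$\int_0^{p(\sigma)}\frac{dq}{q^2+2\kappa_\alpha q+\chi_\alpha^2}=\tau-\sigma$$
defines a function $p:[0,\tau]\to[0,\infty)$ with $\dot p=-(p^2+2\kappa_\alpha p+\chi_\alpha^2)$. Evaluating $p$ at $t-t_k$ and using $\|\alpha I-E\|\le\kappa_\alpha$, we get
$$\frac d{dt}\big(p\|\varepsilon\|^2\big)\le-(p^2+\chi_\alpha^2)\|\varepsilon\|^2+2p\|\varepsilon\|\|\bar A\zeta\|\le\|\bar A\zeta\|^2-\chi_\alpha^2\|\varepsilon\|^2.$$
The quantity $p\|\varepsilon\|^2$ starts each interval at zero and stays nonnegative. Integrating over each of the first $k$ intervals and adding gives
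$$\chi_\alpha\|\varepsilon\|_{[0,t_k]}\le\|\bar A\zeta\|_{[0,t_k]}.\tag{12}$$

On the other hand, (11) gives
$$\zeta(t)=e^{\bar A_\alpha t}\tilde x_o(0)+\int_0^te^{\bar A_\alpha(t-\sigma)}E\varepsilon(\sigma)\,d\sigma.\tag{13}$$
Multiply (13) by $\bar A$ and apply Plancherel's theorem to the convolution, with $\varepsilon$ cut off at $t_k$. With $c_0^2=\int_0^\infty\|\bar Ae^{\bar A_\alpha t}\|^2dt$, this yields
$$\|\bar A\zeta\|_{[0,t_k]}\le c_0\|\tilde x_o(0)\|+(\chi_\alpha-\alpha)\|\varepsilon\|_{[0,t_k]}.\tag{14}$$
By (12) and (14), $\|\varepsilon\|_{[0,t_k]}\le(c_0/\alpha)\|\tilde x_o(0)\|$ for every $k$. Since $\bar A_\alpha$ is Hurwitz, the Cauchy–Schwarz inequality in (13) now gives $\|\zeta(t)\|\le c\|\tilde x_o(0)\|$, with $c$ independent of $t$ and of the sampling sequence. $\square$

The theorem follows by a first-crossing argument of Halanay type [14]. We apply it to the integrated form of (10a), which covers the forcing term and the times between samples at once.

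**Theorem 1.** Let Assumptions 1 and 2 hold, and let every $\bar A_i$ be Hurwitz. Choose $\gamma$ and $h_{\max}^*$ by Algorithm 1, and let $\tau\in(0,h_{\max}^*)$. Then there are $K,\alpha>0$ such that the observer (5) satisfies
$$\|\tilde x(t)\|\le Ke^{-\alpha t}\|\tilde x(0)\|,\qquad t\ge0,\tag{15}$$
for all initial conditions and all sampling sequences with $h_k\in(0,\tau]$ and $t_k\to\infty$. In particular, this holds for every $\tau\in(0,h_{\max})$, and $\hat x_i(t)-x(t)\to0$ for all $i\in\mathcal V$.

*Proof:* By linearity, we may assume $\|\tilde x(0)\|=1$. Put
$$\mu=\frac{\gamma(1-\gamma\tau d)\lambda_l}{2\theta_M}.$$
The condition $\tau<\tau_0^*$ says exactly that $\mu>a_u$. In particular $\gamma\tau<1/d$, so Lemma 1 gives
$$\|(I-\gamma\sigma H)z\|_\theta\le(1-\mu\sigma)\|z\|_\theta\quad\text{for all }z\text{ and all }\sigma\in[0,\tau].\tag{16}$$

Since $\tau<\tau_1(\chi,\kappa)\le\tau_1(\chi_{\max},\kappa)$, Lemma 2 applies. Take $\alpha$ as in that lemma, with $2\alpha\le\mu-a_u$. There is then a constant $R>\sqrt{\theta_M}$, independent of the sampling sequence and of the initial condition, such that $\|f(t)\|_\theta\le\alpha Re^{-\alpha t_k}$ on $[t_k,t_{k+1})$. We claim that
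$$\|\tilde x_u(t)\|_\theta<Re^{-\alpha t},\qquad t\ge0.\tag{17}$$

The claim holds at $t=0$. If it fails, there is a first time $t^*$ at which equality holds. Write $t^*=t_k+\sigma$ with $0<\sigma\le h_k$, and put $\rho=Re^{-\alpha t_k}$. Then $\|\tilde x_u\|_\theta\le\rho$ on $[t_k,t^*]$. Integrating (10a) gives
$$\tilde x_u(t^*)=(I-\gamma\sigma H)\tilde x_u(t_k)+\int_{t_k}^{t^*}\big(A_u\tilde x_u(t)+f(t)\big)dt.$$
Taking norms and using (16), we obtain
$$\rho e^{-\alpha\sigma}\le(1-\mu\sigma)\rho+\sigma(a_u+\alpha)\rho\le(1-\alpha\sigma)\rho.$$
This contradicts $e^{-\alpha\sigma}>1-\alpha\sigma$, so (17) holds. Since $\|\tilde x\|^2=\|\tilde x_u\|^2+\|\tilde x_o\|^2$, Lemma 2 and (17) give (15). $\square$

**Remark 5.** The argument also avoids two steps of [1] that need additional hypotheses. First, the appendix of [1] replaces $2\Theta\mathcal L$ by its symmetric part $\hat{\mathcal L}$ in a bilinear term, which is not an identity on a general digraph. Second, the converse Lyapunov inequalities [1, Eq. (21)] require a fixed decrease per sample, which is unavailable when $h_k\to0$. In (16), the decrease is proportional to the elapsed time.

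### C. Application to the tracking problem

The tracking result [1, Theorem 2] carries over to the new bound by the same standard calculation. Let agent $i$ have the dynamics
$$\dot\xi_i=A_i\xi_i+B_iu_i,\qquad y_{\xi_i}=F_i\xi_i+D_iu_i,$$
and let $Y_ix$ be its reference signal.

**Corollary 1.** In the setting of Theorem 1, suppose that $A_i+B_iK_{\xi_i}$ is Hurwitz and that $X_i,U_i$ satisfy $X_iA=A_iX_i+B_iU_i$ and $F_iX_i+D_iU_i=Y_i$. Put $K_{x_i}=U_i-K_{\xi_i}X_i$. Then the input $u_i=K_{\xi_i}\xi_i+K_{x_i}\hat x_i$ gives $y_{\xi_i}(t)-Y_ix(t)\to0$ for all initial conditions.

*Proof:* The error $\tilde\xi_i=\xi_i-X_ix$ obeys $\dot{\tilde\xi}_i=(A_i+B_iK_{\xi_i})\tilde\xi_i+B_iK_{x_i}\tilde x_i$, so it tends to zero by (15). Hence so does $y_{\xi_i}-Y_ix=(F_i+D_iK_{\xi_i})\tilde\xi_i+D_iK_{x_i}\tilde x_i$. $\square$

## IV. Numerical Example

The example of [1] has five agents and
$$A=\begin{bmatrix}0&0.1&0\\-0.1&0&0\\0&0&0.1\end{bmatrix}.$$
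For $i=1,2,3$, agent $i$ measures the $i$-th coordinate, while agents 4 and 5 measure nothing. The network consists of the cycles $1\to3\to4\to1$ and $2\to5\to3\to2$, with unit weights. Thus $\theta=\mathbf 1$, $d=2$, $a_u=0.1$, $\lambda_l=1$ and $\gamma_{\max}=0.2$. For $\gamma=0.4$, formula (6) gives $\tau_0^*=0.625$, whereas [1] reports $\tau_0=0.0822$.

With the bases and gains of [1], agents 1 and 2 have
$$\bar A_i=\begin{bmatrix}0&-4.1\\0.1&-2\end{bmatrix},\qquad L_{oi}C_{oi}=\begin{bmatrix}0&-4\\0&-2\end{bmatrix},$$
and hence
$$\big\|\bar A_i(\mathrm j\omega I-\bar A_i)^{-1}L_{oi}C_{oi}\big\|^2=\frac{80.2\,\omega^2+3.362}{(0.41-\omega^2)^2+4\omega^2}.$$
For agent 3, both norms in (7) equal $2.5$. Therefore $\kappa=\sqrt{20}$ and $\chi_{\max}\approx4.8016$, which is the value reported in [1]. The transposed formula would give about $10.2$.

For $\chi=4.802$, formula (8) gives $\tau_1\approx0.213$. (The value $0.5721$ listed in [1] appears to omit the factor $\arctan r$.) The guaranteed sampling bound thus rises from $h_{\max}=0.0822$ to $h_{\max}^*\approx0.213$ for the same observer.

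## V. Conclusions

For jointly observable systems over strongly connected digraphs, the convergence theorem of [1], with its misprint corrected, has been reduced to an energy estimate and a contraction estimate. The proof keeps the original gain threshold, admits sampling intervals at least as long, and gives decay constants that do not depend on the sampling sequence. It relies on common sampling instants, and agents with independent clocks would need a further argument.

## Appendix A: Proof of Lemma 1

Put $w_i=V_{ui}z_i$, so that $(Hz)_i=V_{ui}^T\sum_ja_{ij}(w_i-w_j)$, and let
$$S=\sum_{i,j}\theta_ia_{ij}\|w_i-w_j\|^2.$$
Multiply the identity $2w_i^T(w_i-w_j)=\|w_i-w_j\|^2+\|w_i\|^2-\|w_j\|^2$ by $\theta_ia_{ij}$ and sum over $i,j$. The last two terms cancel because $\theta^T\mathcal L=0$. Hence
$$z^TV_u^T(\hat{\mathcal L}\otimes I_n)V_uz=2\sum_i\theta_iz_i^T(Hz)_i=S.$$
If $S=0$, all the $w_i$ are equal by Assumption 1. Their common value lies in every $\operatorname{Im}V_{ui}$, so $z=0$ by Assumption 2. Thus $\lambda_l>0$, and $S\ge(\lambda_l/\theta_M)\|z\|_\theta^2$.

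Much as in [13], the Cauchy–Schwarz inequality gives $\|(Hz)_i\|^2\le l_{ii}\sum_ja_{ij}\|w_i-w_j\|^2$, and so $\|Hz\|_\theta^2\le dS$. For $\eta\in[0,1/d]$, it follows that
$$\|(I-\eta H)z\|_\theta^2\le\|z\|_\theta^2-\eta(1-\eta d)S\le\Big(1-\frac{\eta(1-\eta d)\lambda_l}{\theta_M}\Big)\|z\|_\theta^2.$$
The inequality $1-u\le(1-u/2)^2$, applied with $u=\eta(1-\eta d)\lambda_l/\theta_M\le1$, gives (4). $\square$

## Appendix B: The Transposed Constant

This appendix is not used in the proof of Theorem 1. It shows that [1, Theorem 1] fails if the leading factor in (7) is read as $\bar A_i^T$.

Let $m>50$ be even. Let $J$ be the $m\times m$ matrix with ones on and below the diagonal and zeros above it. Let $v\in\mathbb R^m$ have its first $m/2$ entries equal to $-1$ and the others equal to $1$. Put
$$\Sigma=\operatorname{diag}(2,4,\dots,2^m),\qquad W=-J\Sigma,\qquad Q=\mathbf 1v^T/m.$$
Then $W$ is Hurwitz, $\|Q\|=1$ and $Q^2=0$. Forward substitution shows that $g(s)=(sI-W)^{-1}\mathbf 1$ has entries $g_j=\pi_j/s$, where
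$$\pi_j(s)=\prod_{l=1}^j\frac s{s+2^l},\qquad\pi_0=1.$$

Take two agents joined in both directions with unit weights. Let $\gamma=0.05$ and $V_1=V_2=I$, and for $\delta>0$ let
$$A=\operatorname{diag}(0,\delta W-Q),\qquad C_1=[0\ \ I_m],\qquad C_2=I_{m+1},$$
$$L_{o1}=Q,\qquad L_{o2}=\operatorname{diag}(-m^{-1/2},Q).$$
Both assumptions hold, and $\bar A_1=\delta W$ and $\bar A_2=\operatorname{diag}(-m^{-1/2},\delta W)$ are Hurwitz. Also $\kappa=1$, $\gamma_{\max}=0$ and $\tau_0=10$.

*The printed bound admits $h_k\equiv5$.* On the imaginary axis, $|2^jg_j|^2=|\pi_{j-1}|^2-|\pi_j|^2$, so $\|\Sigma g\|\le1$. The matrix $\Sigma J^T\Sigma^{-1}$ is upper triangular with entries $2^{-l}$ on its $l$-th superdiagonal, so its norm is at most $2$. Hence $\|W^Tg\|\le2$. Rescaling the frequency by $\delta$ gives
$$\|\bar A_i^T(sI-\bar A_i)^{-1}L_{oi}C_{oi}\|_\infty\le2/\sqrt m,\qquad i=1,2,$$
for every $\delta>0$, since the scalar block of agent 2 contributes only $1/\sqrt m$. By (8), $\tau_1(2/\sqrt m,1)\to\infty$ as $m\to\infty$. Fix $m$ so large that this value exceeds $5$.

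*The error is unstable for $h_k\equiv5$.* Since $Q^2=0$, the one-step matrix of the observable error of agent 1 is, as $\delta\to0$,
$$I+\int_0^5e^{(\delta W-Q)\sigma}d\sigma\;\delta W=I+5\delta\big(Z+O(\delta)\big),\qquad Z=\big(I-\tfrac52Q\big)W.$$
The rank-one determinant formula, together with $Wg=sg-\mathbf 1$ and $v^T\mathbf 1=0$, gives
$$\psi(s):=\frac{\det(sI-Z)}{\det(sI-W)}=1+\frac5{2m}\sum_jv_j\pi_j(s).$$
At $s=2^{m/2}$, use $1-\pi_j\le2^{j+1}/s$ for $j\le m/2$ and $\pi_j\le s/2^j$ for $j>m/2$. These give $\sum_jv_j\pi_j\le5-m/2$, and so
$$\psi(2^{m/2})\le-\frac14+\frac{25}{2m}<0.$$
Since $\psi(0)=1$, the matrix $Z$ has a positive eigenvalue. For small $\delta$, the one-step matrix therefore has an eigenvalue of modulus greater than one, and some estimation errors grow without bound. $\square$
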